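\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Os}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\Vb}{V^{\mathrm{buy}}}
\newcommand{\Vs}{V^{\mathrm{sell}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FLU}{\mathrm{FLUID}}
\newcommand{\Pup}{\Psi^{\mathrm{up}}}

\title{Learning the Optimal Dynamic Policy in Sequential Market Making\\ Under Any Inventory Limit}
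\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market maker posts a bid and an ask to each of $T$ buyer--seller pairs, whose valuations are drawn from an unknown joint distribution. It must keep its inventory small and end with none. Maran, Restelli and Stradi showed how to compete with a \emph{single bid--ask pair}. Their regret and inventory are both $\tO(T^{2/3})$ under two-bit feedback, and both $\tO(\sqrt T)$ with access to the limit order book (LOB).

We prove that the same regret rates hold under \emph{every} inventory limit $\alpha\ge1$, against the \emph{optimal dynamic policy} that knows the distribution and obeys that limit. The minimax regret is $\tT(T^{2/3})$ under two-bit feedback and $\tT(\sqrt T)$ under LOB feedback, uniformly in $\alpha$. The algorithms run in polynomial time, satisfy the constraints on every sample path, and need no regularity of the valuations or independence between the two sides. As a consequence, the minimax regret against the earlier static benchmark is $\tT(T^{2/3}+T/\alpha)$ and $\tT(\sqrt T+T/\alpha)$, respectively. In particular, the inventory needed for the optimal two-bit regret against that benchmark drops from $T^{2/3}$ to $T^{1/3}$, and this exponent is the best possible.
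\end{abstract}

\tableofcontents

\section{Introduction}

A dealer with a position limit does not quote the same prices all day. It lowers its quotes when it is long and raises them when it is short~\cite{AM80,GLF13}. When the valuations of its counterparties are unknown, this whole schedule has to be learned, and the limit binds during learning as well.

Maran, Restelli and Stradi~\cite{MRS26} recently proved regret bounds for inventory-constrained market making with arbitrary valuation distributions. Their algorithms compete with one bid--ask pair. The inventory is an output of their analysis: with high probability, it obeys a bound of the same order as the regret bound. In this paper the inventory limit is an input, and the comparator is the best policy that respects it.

\subsection{The Model}

We use the model of~\cite{MRS26}. The valuations $(\Vs_t,\Vb_t)\in(0,1]\times[0,1)$, for $t=1,\dots,T$, are i.i.d.\ across rounds, with an arbitrary unknown joint law. Before seeing them, the maker posts a \emph{quote} $z_t=(B_t,A_t)$ with $0\le B_t<A_t\le1$. The purchase and sale indicators, the revenue and the inventory are
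\[
X_t=\ind(\Vs_t\le B_t),\quad Y_t=\ind(\Vb_t\ge A_t),\quad r_t=A_tY_t-B_tX_t,\quad I_t=\sum_{s\le t}(X_s-Y_s).
\]
As in~\cite[Section~7]{MRS26}, the \emph{closing quotes} $(0,0)$ and $(1,1)$ are also allowed. They force a sale and a purchase, respectively. There are two feedback models.
\begin{enumerate}
\item Under \emph{two-bit feedback}, the maker sees only $(X_t,Y_t)$.
\item Under \emph{LOB feedback}, it also sees $\Vs_t$ if $X_t=0$, and $\Vb_t$ if $Y_t=0$.
\end{enumerate}

For an integer $\alpha\ge1$, a policy is \emph{$\alpha$-feasible} if $\max_t|I_t|\le\alpha$ and $I_T=0$ for every valuation sequence and every outcome of its own randomization. Let $\OPT_\alpha$ be the supremum of $\E\sum_tr_t$ over all $\alpha$-feasible policies that know the distribution and see all past valuations.

We also use two static benchmarks. With $F(b)=\Prob(\Vs_t\le b)$ and $S(a)=\Prob(\Vb_t\ge a)$, let
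\[
J^*=\sup_{b,a}\,(a-b)\min\{F(b),S(a)\},\qquad
\phi(x)=\sup_{b\le x}\,(x-b)F(b)+\sup_{a\ge x}\,(a-x)S(a),
\]
and $\FLU=T\inf_{x\in[0,1]}\phi(x)$. The value $TJ^*$ is the stronger of the two benchmarks of~\cite{MRS26}. Writing $a-b=(a-x)+(x-b)$ shows that $TJ^*\le\FLU$. The three regrets are
\[
R^\alpha_T=\OPT_\alpha-\sum_tr_t,\qquad R^J_T=TJ^*-\sum_tr_t,\qquad R^{\mathrm{fl}}_T=\FLU-\sum_tr_t.
\]

\begin{quote}
\textbf{Research Question:} Can a learner match the best dynamic policy under a prescribed inventory limit, however tight or loose, at the rates known for one bid--ask pair?
\end{quote}
We show that it can, in both feedback models.

\subsection{Related Work}

\paragraph{Market making} The closest work is~\cite{MRS26}. It bounds both $R_T^J$ and $\max_t|I_t|$, with probability $1-\delta$, by $\Os(T^{2/3}\sqrt{\log(T/\delta)})$ under two-bit feedback and by $\Os(\sqrt{T\log(T/\delta)})$ under LOB feedback. It also proves an $\Omega(T/\alpha)$ lower bound against its static benchmark when $T\ge144\alpha^2$. We reuse its one-sided rounding of prices, its closing phase and its hard instance. The models of~\cite{CCCFP25,MR26,VSM26} settle trades at a market price and have no inventory limit. With known demand, the birth--death view of a dealer's inventory goes back to Amihud and Mendelson~\cite{AM80}. Cao et al.~\cite{CSST24} learn an optimal inventory-dependent policy in the Avellaneda--Stoikov model~\cite{AS08}, where the fill probability has one unknown parameter.

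\paragraph{Queues and reinforcement learning} For two-sided queues with Lipschitz curves and concave profit, \cite{YY24,YVY25} obtain regret $\tO(T^{1-\beta})$ against a fluid benchmark with maximum queue length $\tO(T^\beta)$, for $\beta\le1/6$. General average-reward bounds grow with the number of states and the diameter~\cite{JOA10}. Anselmi, Gaujal and Rebuffi~\cite{AGR22} use local differences of the bias to remove this dependence from the leading term, for a class of birth--death queues; their lower-order term still depends on the diameter. Our shadow prices are such local differences. Updating them monotonically at the current state is in the spirit of real-time heuristic search~\cite{Korf90}, and aiming at a target payoff is a form of satisficing~\cite{RSL17}.

\paragraph{Auctions and bilateral trade} Given a shadow price, each side of the market resembles a first-price auction. We share observations across shadow prices as in cross-learning~\cite{BGMMS19}. Our LOB estimator is a two-dimensional, dyadic form of the interval splitting of Han, Zhou and Weissman~\cite{HZW20}. Learning with a bivariate c.d.f.\ under binary feedback arises in profit maximization for bilateral trade. There, regret $\tO(T^{7/10})$ was shown in~\cite{CLM26a}, and essentially optimal rates followed in~\cite{CLM26b,BDFL26}. Those problems have no inventory. The rectangle identity that we use is the classical Monge property, familiar from matrix searching~\cite{AKMSW87}.

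\subsection{Technical Challenges}

\paragraph{On the benchmark} A dynamic policy can beat $TJ^*$ by a linear amount even when $\alpha=1$. Let $\Vs$ equal $0.001$ with probability $0.1$, and $1$ otherwise. Independently, let $\Vb$ equal $0.5$ with probability $0.01$, and $0.05$ otherwise. Then $J^*\le0.005$. Now post $(0.001,1)$, $(0.001,0.5)$ and $(0,0.05)$ at inventory $-1$, $0$ and $1$. The stationary law is proportional to $(0.09,1,0.099)$, and the revenue per round exceeds $0.008$.

\paragraph{On the inventory limit} The problem is a Markov decision process with $2\alpha+1$ states. Some states may be almost unreachable, and a change of policy can cost order $\alpha$ in the usual optimistic analysis. A bound uniform in $\alpha$ cannot pay that cost each time an estimate is updated.

\paragraph{On correlation} The fluctuations of the inventory depend on how often the two trades occur \emph{together}. Hence $\OPT_\alpha$ depends on the joint law, whereas $J^*$ depends only on the marginals. Treating all pairs of prices as separate arms gives regret $T^{3/4}$ even without an inventory.

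\subsection{Overview of the Results}

\subsection*{Main Results of Sections~\ref{sec:2B} and~\ref{sec:LOB}}

Sections~\ref{sec:prices} and~\ref{sec:meta} reduce the dynamic problem to the estimation of one-round payoffs. Solving that problem in each feedback model gives the main result.

\begin{theorem*}[Informal version of Theorems~\ref{thm:2B} and~\ref{thm:LOB}]
For every $\alpha\ge1$ there are polynomial-time $\alpha$-feasible algorithms that, with high probability, satisfy
\begin{align*}
R^\alpha_T&\le\tO(T^{2/3}), & R^J_T\le R_T^{\mathrm{fl}}&\le\tO(T^{2/3})+T/\alpha &&\text{under two-bit feedback},\\
R^\alpha_T&\le\tO(\sqrt T), & R^J_T\le R_T^{\mathrm{fl}}&\le\tO(\sqrt T)+T/\alpha &&\text{under LOB feedback}.
\end{align*}
The hidden factors depend neither on $\alpha$ nor on the distribution.
\end{theorem*}

These factors are higher powers of $\log(T/\delta)$ than those of~\cite{MRS26}. For the static benchmarks under two-bit feedback, Proposition~\ref{prop:simple} also improves the logarithmic factor: it gives regret $\Os(T^{2/3}\log^{1/3}(T/\delta))$ with inventory at most $\lceil T^{1/3}\rceil$.

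\subsection*{Main Results of Section~\ref{sec:lower}}

Theorem~\ref{thm:lower} transfers known hard instances to every limit $\alpha$. It shows that all four rates are tight up to logarithmic factors.

\begin{center}
\begin{tabular}{lllll}
\toprule
 & Inventory bound & Benchmark & Two-bit & LOB\\
\midrule
\cite{MRS26} & order of the regret bound & $TJ^*$ & $\tO(T^{2/3})$ & $\tO(\sqrt T)$\\
This paper & any $\alpha\ge1$ & $\OPT_\alpha$ & $\tT(T^{2/3})$ & $\tT(\sqrt T)$\\
This paper & any $\alpha\ge1$ & $TJ^*$, $\FLU$ & $\tT(T^{2/3}+\frac T\alpha)$ & $\tT(\sqrt T+\frac T\alpha)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Techniques and Proofs at a Glance}

Credit the maker with a \emph{shadow price} $\lambda_i$ when its inventory rises from $i$ to $i+1$, and charge it $\lambda_i$ when the inventory falls back. With the right prices, the best expected one-round payoff equals the same number $g$ at every inventory level, and $\OPT_\alpha$ is at most about $Tg$.

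The learner fixes a target $\gamma$ and starts with all prices at zero. At level $i$, it raises $\lambda_i$ until an optimistic estimate of the payoff reaches $\gamma$. If $\gamma\le g$, no price ever passes its optimal value. Prices only rise, and moves between two adjacent levels alternate in direction. Thus total payoff and total revenue differ by at most one per pair of adjacent levels, however often the prices change. A bisection over $\gamma$ finds $g$.

\subsection*{Two-Bit Feedback}

The difficult term of the payoff is $(\lambda_{i-1}-\lambda_i)Q(b,a)$, where $Q$ is the probability that both trades occur. Take two quotes, one lower than the other in both prices. Exchanging their asks raises the sum of their $Q$-values by the probability mass of the rectangle between them. We use this fact in three ways.
\begin{enumerate}
\item A past quote gives an upper bound on $Q$ that is a function of the bid plus a function of the ask. On an $s\times s$ block of quotes, this bound has only $\Os(s)$ unknowns.
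\item The quotes that measure these unknowns are, in total, no worse than the quotes they are built from. Exploration can therefore be charged to past play.
\item The bound overshoots by the mass of a rectangle. If many blocks along a diagonal overshoot, the rectangle between the outer blocks contains all of this mass, so quotes in the outer blocks were far from optimal. Hence the overshoot costs only a small fraction of the regret.
\end{enumerate}
The third argument weights the overshoot by the \emph{optimal} price steps, which are unknown. We prove that these steps are log-convex in the level, and so nearly constant on polylogarithmically many fixed groups of levels. This lets the learner limit its own steps using the overshoot it observes.

\subsection*{LOB Access}

A quote reveals the valuations on the events where its trades fail. These events determine its expected payoff, and they split into $\Os(\log^2T)$ dyadic boxes. Boxes of one shape have total mass at most one, so Bernstein bounds sum to $\tO(\sqrt T)$ along any sequence of quotes.

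\section{Preliminaries}\label{sec:prelim}

Fix $T\ge2$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $c_0$, set
\[
L=\lceil c_0\log(2T/\delta)\rceil,\qquad H=\min\{\alpha,\lceil\sqrt T\rceil\},\qquad \xi=2\sqrt{TL}\ \ge\ 2H+\sqrt{TL}.
\]
We use freely that $L$ exceeds any required constant multiple of $\log(2T)$. Our algorithms stay on the \emph{levels} $-H,\dots,H$. Level $i$ is \emph{interior} if $|i|<H$. The level of a round is the inventory at its start, and \emph{edge} $i$ joins levels $i$ and $i+1$.

Prices are taken from the grid $\{0,\eta,\dots,1\}$ with $K\ge2$ points, so $\eta=1/(K-1)$. Let $\Zs$ be the set of grid quotes with $b<a$. The quotes used at level $i$ form the set $\Zs_i$, where
\[
\Zs_H=\{(b,a)\in\Zs:b=0\},\qquad \Zs_{-H}=\{(b,a)\in\Zs:a=1\},\qquad \Zs_i=\Zs\ \text{ for }|i|<H.
\]

\subsection{Shadow Prices and Payoffs}

For $z=(b,a)$, let $Q(z)=\Prob(\Vs\le b,\Vb\ge a)$. The inventory moves up with probability $p(z)=F(b)-Q(z)$ and down with probability $q(z)=S(a)-Q(z)$. The \emph{payoff} of a round at prices $0\le x\le y\le1$ is
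$r_t+x\,\ind(I_t>I_{t-1})-y\,\ind(I_t<I_{t-1})$.
It equals $a-b$ if both trades occur, $x-b$ for a purchase alone, $a-y$ for a sale alone, and $0$ otherwise. Its mean is
\begin{align}
\Psi(z;x,y)&=aS(a)-bF(b)+xp(z)-yq(z)\label{eq:psi1}\\
&=(x-b)F(b)+(a-y)S(a)+(y-x)Q(z).\label{eq:psi2}
\end{align}
By~\eqref{eq:psi1}, $\Psi$ is nondecreasing in $x$ and nonincreasing in $y$. A \emph{price vector} is a sequence $1=\lambda_{-H-1}\ge\lambda_{-H}\ge\dots\ge\lambda_H=0$. At level $i$ it prescribes $(x,y)=(\lambda_i,\lambda_{i-1})$. Its \emph{steps} $\kappa_i=\lambda_{i-1}-\lambda_i$ are nonnegative and sum to one.

\begin{lemma}\label{lem:cross}
Give an edge a weight in $[0,1]$ that is monotone in time. Over any interval of rounds, the total weights of its upward and of its downward crossings differ by at most $1$. They are equal if the weight is constant and the inventory ends where it started.
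\end{lemma}
\begin{proof}
Crossings alternate in direction, and an alternating sum of a monotone sequence in $[0,1]$ lies in $[-1,1]$. In the second case there are equally many crossings in each direction.
\end{proof}

For quotes $z=(b,a)$ and $z'=(b',a')$ with $b<b'$ and $a<a'$, inclusion--exclusion gives
\begin{equation}\label{eq:swap}
Q(b,a')+Q(b',a)-Q(z)-Q(z')=\Prob(b<\Vs\le b',\ a\le\Vb<a')=:m(z,z').
\end{equation}
We set $m(z',z)=m(z,z')$.

\subsection{Concentration}\label{sec:conc}

The \emph{good event} is an intersection of $T^{\Os(1)}$ bounds, which are listed where they are needed. Each has one of the following forms.
\begin{itemize}
\item A sum of $n$ martingale differences, each with range at most $4$, has absolute value at most $\sqrt{Ln}$ (Hoeffding--Azuma).
\item The mean $\widehat P$ of $N$ i.i.d.\ Bernoulli variables is within $\psi(N):=\sqrt{L/(N+1)}$ of its expectation (Hoeffding). An empty mean is $0$.
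\item For $N\ge1$, the same mean is within $\sqrt{\widehat PL/N}+L/N$ of its expectation (empirical Bernstein~\cite[Theorem~1]{AMS09}).
\end{itemize}
Each bound fails with probability at most $3e^{-L/8}$. Whether a round enters a given sum is always decided before its valuations are drawn, so these inequalities apply to the first $n$ or $N$ selected rounds. For $c_0$ large enough, the good event has probability at least $1-\delta$.

\section{Preliminary Results: The Optimal Shadow Prices}\label{sec:prices}

We first solve the problem on the grid for a known distribution.

\begin{proposition}\label{prop:prices}
There are $g\in[0,1]$ and a price vector $\lambda^*$, with steps $\kappa^*$, such that:
\begin{enumerate}
\item[(i)] $\max_{z\in\Zs_i}\Psi(z;\lambda_i^*,\lambda_{i-1}^*)=g$ at every level $i$;
\item[(ii)] $\max_{z\in\Zs}\Psi(z;y,y)\ge g$ for every $y\in[0,1]$;
\item[(iii)] $(\kappa_i^*)^2\le\kappa_{i-1}^*\kappa_{i+1}^*$ whenever $|i|\le H-2$.
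\end{enumerate}
\end{proposition}
\begin{proof}
Identify price vectors with their steps, which range over a simplex. Fix $\varepsilon>0$ and define
\[
\Phi_i(\kappa)=\max_{z\in\Zs_i}\Psi(z;\lambda_i,\lambda_{i-1})-\varepsilon\kappa_i,\qquad \Phi(y)=\max_{z\in\Zs}\Psi(z;y,y).
\]
By monotonicity, $\Phi_j(\kappa)\le\Phi(y)$ for $y\in[\lambda_j,\lambda_{j-1}]$. If $\kappa_i=0$, then $\Phi_i(\kappa)=\Phi(\lambda_i)$. This is immediate at interior levels. At the two boundary levels, it holds because $\Psi(\cdot;0,0)$ has a maximizer with $b=0$ and $\Psi(\cdot;1,1)$ has one with $a=1$. The intervals $[\lambda_j,\lambda_{j-1}]$ of positive length cover $[0,1]$, so $\min_j\Phi_j(\kappa)$ is always attained at some $j$ with $\kappa_j>0$.

The KKM lemma~\cite{KKM29} says that closed subsets $C_j$ of a simplex, one per coordinate, have a common point if every $\kappa$ lies in some $C_j$ with $\kappa_j>0$. Applied to $C_j=\{\Phi_j=\min_i\Phi_i\}$, it gives a point where all the $\Phi_i$ are equal.

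At this point, let $z$ attain $\Phi_i$, where $|i|\le H-2$. Put $p'=p(z)+\varepsilon$ and $q'=q(z)+\varepsilon$. The same quote is available at levels $i\pm1$, where its value is at most the common one. By~\eqref{eq:psi1}, this gives $p'\kappa_{i+1}\ge q'\kappa_i$ and $q'\kappa_{i-1}\ge p'\kappa_i$. Multiplying and dividing by $p'q'>0$ yields $\kappa_i^2\le\kappa_{i-1}\kappa_{i+1}$.

A limit point as $\varepsilon\to0$ satisfies (i) and (iii). Monotonicity then gives (ii). Finally, $0\le g\le1$, because $(0,1)$ has payoff $0$ and no payoff exceeds $1$.
\end{proof}

Fix such a pair $(g,\lambda^*)$. The \emph{gap} of $z\in\Zs_i$ is $G_i(z)=g-\Psi(z;\lambda^*_i,\lambda^*_{i-1})\in[0,2]$. The next result shows that $g$ also controls policies that leave the grid.

\begin{proposition}\label{prop:bench}
We have $\OPT_\alpha\le T(g+2\eta)+\sqrt T$ and $\FLU\le T(g+2\eta)+\sqrt T+T/\alpha$.
\end{proposition}
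\begin{proof}
For all $a,b\in[0,1]$,
\begin{equation}\label{eq:boundary}
(a-\lambda^*_{H-1})S(a)\le g+\eta,\qquad(\lambda^*_{-H}-b)F(b)\le g+\eta.
\end{equation}
The first bound is trivial if $a\le\max\{\lambda^*_{H-1},\eta\}$. Otherwise, round $a$ down to the grid and use Proposition~\ref{prop:prices}(i) at level $H$. The second bound is symmetric.

Let $(x,y)=(\lambda_i^*,\lambda_{i-1}^*)$ for an interior level, so that $\lambda^*_{H-1}\le x\le y\le\lambda^*_{-H}$. We claim that $\Psi(z;x,y)\le g+2\eta$ for every $z=(b,a)\in[0,1]^2$.
\begin{itemize}
\item If $b>x$, the payoff is at most $(a-x)Y_t$. If $a<y$, it is at most $(y-b)X_t$. In both cases~\eqref{eq:boundary} applies.
\item If $b\le x\le y\le a$ and $a-b\le2\eta$, the payoff is at most $2\eta$.
\item Otherwise, round $b$ up and $a$ down. The result lies in $\Zs$, and none of $F,S,Q$ decreases. The coefficients in~\eqref{eq:psi2} were nonnegative, so the rounding loses at most $2\eta$.
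\end{itemize}

An $H$-feasible policy must bid $0$ at level $H$ and ask $1$ at level $-H$. Its conditional mean payoff at $\lambda^*$ is therefore always at most $g+2\eta$. Since $I_T=0$, its total payoff equals its total revenue by Lemma~\ref{lem:cross}. Hence $\OPT_H\le T(g+2\eta)$.

Some interior step is at most $1/(2H-1)\le1/H$. At that level,
\[
\phi(x)\le\sup_z\Psi(z;x,x)\le g+2\eta+1/H.
\]
This gives the bound on $\FLU$, since $T/H\le\sqrt T+T/\alpha$. If $\alpha=H$, the bound on $\OPT_\alpha$ is already proved. Otherwise $T/H\le\sqrt T$, and we use $\OPT_\alpha\le\FLU$. The latter holds because $I_T=0$ implies $\sum_tr_t=\sum_t[(x-B_t)X_t+(A_t-x)Y_t]$ for every $x$.
\end{proof}

For an interior level, let $d_i=H-|i|$, so that $\sum_i1/d_i\le L$. Put two interior levels in the same \emph{group} if they have the same value of $\lfloor L\log d_i\rfloor$ and are both negative or both nonnegative. There are at most $L^2$ groups, and they do not depend on the distribution.

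\begin{lemma}\label{lem:groups}
For interior $i$, we have $\kappa_i^*\le1/d_i$. For $i,j$ in one group, $\kappa_i^*\le e\,(\kappa_j^*+1/T)$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:prices}(iii) and the AM--GM inequality show that $\kappa^*$ is convex on the interior levels. Starting from $i$, it is therefore nondecreasing in at least one direction. So at least $d_i$ steps are at least $\kappa_i^*$, which proves the first claim.

Convexity and (iii) together show that $f_i=\log(\kappa_i^*+1/T)$ is convex. Its oscillation is at most $\log(T+1)\le L/2$. For $0\le i\le H-2$, comparison with the chords to the two ends gives
\[
|f_{i+1}-f_i|\le\frac{L}{2d_{i+1}}\le L\log\frac{d_i}{d_{i+1}}.
\]
The negative side is symmetric. Summing gives $|f_i-f_j|\le1$ within a group.
\end{proof}

\section{The Ascending-Price Metaprocedure}\label{sec:meta}

\subsection{Algorithm}

The metaprocedure calls an \emph{estimator}, which depends on the feedback model. In a round at level $i$, the estimator does one of two things. In a \emph{probe round}, it chooses a quote in $\Zs_i$ itself. In a \emph{regular round}, it supplies an index $\Pup_t(z;x,y)$, affine in $x$, and a step bound $\bar\kappa_t\in(0,1]$.

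Algorithm~\ref{alg:trial} tries to earn a target $\gamma$ per round. Algorithm~\ref{alg:main} searches for the right target, using a tolerance $\rho\ge\xi$. The inventory carries over from one trial to the next.

\begin{algorithm}[ht]
\caption{\textsc{Trial}$(\gamma)$}\label{alg:trial}
\begin{algorithmic}[1]
\State Reset the estimator. Set $\lambda_{-H-1}\gets1$ and $\lambda_i\gets0$ for $i\ge-H$
\For{each round $t$ of the trial, with current level $i$}
\If{$t$ is a probe round} post the estimator's quote
\Else
\State $y\gets\lambda_{i-1}$
\State $\lambda_i\gets$ the least $x\in[\max\{\lambda_i,y-\bar\kappa_t\},y]$ with $\max_{z\in\Zs_i}\Pup_t(z;x,y)\ge\gamma$ (or $y$ if none)
\State Post a maximizer of $\Pup_t(\cdot;\lambda_i,y)$ over $\Zs_i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Ascending-Price Market Maker}}\label{alg:main}
\begin{algorithmic}[1]
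\State $[g^-,g^+]\gets[0,1]$. As soon as only $H$ rounds remain, jump to Line~\ref{line:close}
\While{$w:=g^+-g^->\rho/T$}
\State $\gamma\gets g^-+w/2$
\State Run \textsc{Trial}$(\gamma)$ for $\lceil12\rho/w\rceil$ rounds; abort once its first $n$ rounds earn less than $\gamma n-2\rho$
\State If the trial was aborted, set $g^+\gets\gamma$; otherwise set $g^-\gets\gamma-w/4$
\EndWhile
\State Run \textsc{Trial}$(g^-)$
\State Post closing quotes until the inventory is $0$, and $(0,1)$ afterwards\label{line:close}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is $\alpha$-feasible for every estimator. Indeed, quotes in $\Zs_i$ keep the inventory in $[-H,H]$, and $H$ rounds suffice to close the position.

\subsection{Theoretical Guarantees}

Fix a trial and number its rounds from $1$. Let $i_t$ be the level of round $t$, and let $\lambda(t)$ be the prices after any update in that round. Define
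\[
D_i(t)=\lambda_i^*-\lambda_i(t),\qquad c_{i,t}(z)=G_i(z)+p(z)D_i(t),\qquad \Psi_t=\Psi\bigl(z_t;\lambda_{i_t}(t),\lambda_{i_t-1}(t)\bigr).
\]
By~\eqref{eq:psi1},
\begin{equation}\label{eq:identity}
g-\Psi_t=G_{i_t}(z_t)+p(z_t)D_{i_t}(t)-q(z_t)D_{i_t-1}(t).
\end{equation}
The \emph{error} $e_t$ of a regular round is the index of the posted quote minus $\Psi_t$. The error of a probe round is $e_t=c_{i_t,t}(z_t)$. Let $E_n=\sum_{t\le n}e_t$. A regular round is \emph{valid} if $\bar\kappa_t\ge\kappa^*_{i_t}$ and $\Pup_t\ge\Psi$ for all $z\in\Zs_{i_t}$ and $0\le x\le y\le1$. Probe rounds are always valid.

The good event requires the following in each trial. All partial sums of the payoffs at $\lambda(t)$, of the payoffs at $\lambda^*$, and, for each $i$, of
\begin{equation}\label{eq:mart}
D_{i_t}(t)\,\ind(i_t<i,\text{ move up})-D_{i_t-1}(t)\,\ind(i_t\le i,\text{ move down})
\end{equation}
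are within $\sqrt{TL}$ of the sums of their conditional means, given the past and the posted quote.

\begin{lemma}\label{lem:account}
On the good event, every trial satisfies $\sum_{t\le n}r_t\le gn+\xi$. If $\gamma\le g$ and the first $n$ rounds are valid, then $D_i(t)\ge0$ and $e_t\ge0$ for all $i$ and $t\le n$, and
\begin{gather}
\sum_{t\le n}r_t\ge\gamma n-E_n-\xi,\label{eq:revenue}\\
\max\Bigl\{\sum_{t\le n}G_{i_t}(z_t),\ \max_i\sum_{t\le n:\,i_t=i}c_{i,t}(z_t)\Bigr\}\le n(g-\gamma)+E_n+\xi.\label{eq:gaps}
\end{gather}
\end{lemma}
\begin{proof}
The mean payoff at $\lambda^*$ is at most $g$. By Lemma~\ref{lem:cross}, total payoff and total revenue differ by at most $2H$. This gives the first claim.

We show $\lambda(t)\le\lambda^*$ by induction. Consider a regular round at level $i$, where $y\le\lambda^*_{i-1}$, and put $x^\circ=\min\{\lambda_i^*,y\}$. This point lies in the search interval of Algorithm~\ref{alg:trial}. Indeed, the current $\lambda_i$ is at most both $\lambda^*_i$ and $y$, and $y-\bar\kappa_t\le\lambda^*_{i-1}-\kappa_i^*=\lambda_i^*$.

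Moreover, $\max_{z\in\Zs_i}\Psi(z;x^\circ,y)\ge g$. If $x^\circ=\lambda_i^*$, this follows from Proposition~\ref{prop:prices}(i) and monotonicity. Otherwise $y<\lambda_i^*$, so $i$ is interior and (ii) applies. By validity, the algorithm chooses some $x\le x^\circ$, and the posted quote has index at least $\gamma$.

It follows that $e_t\ge0$ and $\Psi_t\ge\gamma-e_t$ in regular rounds. By~\eqref{eq:identity}, the same holds in probe rounds. Each $\lambda_i(t)$ is nondecreasing, so Lemma~\ref{lem:cross} gives~\eqref{eq:revenue}.

Finally, sum~\eqref{eq:identity} over the rounds with $i_t\le i$. The terms~\eqref{eq:mart} are the signed weights of the crossings of the edges below level $i$. Their sum is at least $-2H$ by Lemma~\ref{lem:cross}, so their conditional means sum to at least $-\xi$. Therefore
\[
\sum_{t\le n:\,i_t\le i}G_{i_t}(z_t)+\sum_{t\le n:\,i_t=i}p(z_t)D_i(t)\le n(g-\gamma)+E_n+\xi.
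\]
All terms on the left are nonnegative and $i$ is arbitrary, which proves~\eqref{eq:gaps}.
\end{proof}

\begin{definition}
An estimator has \emph{budget} $\rho\ge\xi$ if the following holds on the good event. In every trial with $\gamma\le g$, and for every $n$ with $n(g-\gamma)\le7\rho$, the first $n$ rounds are valid and $E_n\le\rho$.
\end{definition}

\begin{theorem}\label{thm:meta}
With an estimator of budget $\rho$, Algorithm~\ref{alg:main} satisfies, on the good event,
\[
R_T^\alpha\le\Os(\rho\log T+T/K),\qquad R_T^{\mathrm{fl}}\le\Os(\rho\log T+T/K)+T/\alpha.
\]
\end{theorem}
\begin{proof}
We show that $g\in[g^-,g^+]$ throughout. If this holds when a trial of the loop starts, its length $n$ satisfies $n(g-\gamma)\le(12\rho/w+1)w/2\le7\rho$. If $\gamma\le g$, then~\eqref{eq:revenue} rules out an abort. So an abort implies $g<\gamma$. If the trial is completed, then $\gamma n-2\rho\le gn+\xi$, and so $g\ge\gamma-3\rho/n\ge\gamma-w/4$. Both updates are therefore correct.

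Each update multiplies $w$ by at most $3/4$, so there are $\Os(\log T)$ trials. A trial of the loop that lasts $n$ rounds earns at least $\gamma n-2\rho-2\ge gn-11\rho$, by the abort rule. The last trial has $\gamma\le g$ and $T(g-\gamma)\le\rho$, so it earns at least $gn-3\rho$ by~\eqref{eq:revenue}. Each of the last $H$ rounds earns at least $g-2$. Thus $\sum_tr_t\ge Tg-\Os(\rho\log T)$, and Proposition~\ref{prop:bench} completes the proof.
\end{proof}

\section{Two-Bit Feedback}\label{sec:2B}

Let $K$ be the least power of two that is at least $T^{1/3}$, and set
\[
M=4L^9,\qquad h_i=L^{13}d_i,\qquad\rho=L^{19}\sqrt{KT},\qquad\rho_1=\rho/L^4.
\]
We have not optimized these exponents.

\subsection{The Algorithm}

\paragraph{The index} Let $N_b$ and $N_a$ count the earlier regular rounds of the trial, at any level, with bid $b$ and with ask $a$. Let $\widehat F(b)$ and $\widehat S(a)$ be the corresponding trade frequencies. At level $i$, the index is
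\[
\Pup_t(z;x,y)=(x-b)\widehat F(b)+(a-y)\widehat S(a)+\psi(N_b)+\psi(N_a)+(y-x)U_{i,t}(z),
\]
where $U_{i,t}$ is an upper confidence bound on $Q$. At the two boundary levels $Q$ vanishes on $\Zs_i$, and we take $U_{i,t}=0$ and $\bar\kappa_t=1$. Each interior level runs its own copy of the following construction.

\paragraph{Cells and diagonals} Divide the $K$ grid prices into dyadic blocks. A \emph{root} is a set $B\times A$, where $B$ and $A$ are the lower and upper halves of one block. The roots partition $\Zs$. A \emph{cell} of side $s$ is a product of two dyadic blocks of size $s$ inside a root. A cell of side $s>1$ has four children of side $s/2$.

Two cells are on the same \emph{diagonal} if they lie in one root and differ by a translation that is equal in both coordinates. The cells of a diagonal are linearly ordered. For quotes in two different cells of a diagonal, \eqref{eq:swap} applies, and exchanging their asks gives quotes in $\Zs$.

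The level keeps a partition of $\Zs$ into \emph{active} cells, initially the roots. A regular round at this level \emph{visits} the active cell containing its quote.

\paragraph{Stages and pivots} Let $C$ be a cell of side $s>1$. If $C$ is still active after its $2^k$-th visit, where $k\ge0$, it opens \emph{stage} $k$. This stage consists of its next $2^k$ visits, or fewer if $C$ stops being active or the trial ends. Let $\Pi_k(C)$ be the list of its first $2^k$ visits. The \emph{pivots} of the stage are the lists $\Pi_k(C')$ of all other cells $C'$ on the diagonal, active or not, that opened stage $k$ earlier.

\paragraph{Probes} For each pivot $\Pi$, the stage has a \emph{probe} $(b,\Pi)$ for each bid $b$ of $C$, a probe $(\Pi,a)$ for each ask $a$ of $C$, and a probe $(\Pi,\Pi)$. To execute one, draw a quote $(b',a')$ uniformly from $\Pi$ and post $(b,a')$, $(b',a)$ or $(b',a')$, respectively. For a probe $\omega$, let $N_\omega$ be its number of executions, and let $\widehat Q(\omega)$ be the mean of $X_tY_t$ over them.

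A visit of the stage with quote $(b,a)$ \emph{requests} the three probes $(b,\Pi)$, $(\Pi,a)$ and $(\Pi,\Pi)$, for every pivot $\Pi$. Every $h_i$-th request of a probe adds one execution to a queue for level $i$. A round at level $i$ is a probe round exactly when this queue is nonempty, and it performs the first execution in the queue.

For $z=(b,a)\in C$, define $U_{i,t}(z)$ as the minimum of $1$ and of the values
\begin{equation}\label{eq:U}
\widehat Q(b,\Pi)+\widehat Q(\Pi,a)-\widehat Q(\Pi,\Pi)+\psi(N_{(b,\Pi)})+\psi(N_{(\Pi,a)})+\psi(N_{(\Pi,\Pi)})
\end{equation}
over the pivots of the current stage. It equals $1$ if there is no stage or no pivot yet. For an active cell $\{z\}$ of side $1$, set $U_{i,t}(z)=\min\{1,\widehat Q+\psi(N)\}$, where $\widehat Q$ is the mean of $X_tY_t$ over its $N$ earlier visits.

\paragraph{Splitting} For a set of visits, define the \emph{excess} and the \emph{observed excess} by
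\[
W=\sum_t\bigl(U_{i_t,t}(z_t)-Q(z_t)\bigr),\qquad\widehat W=\sum_t\bigl(U_{i_t,t}(z_t)-X_tY_t\bigr).
\]
The \emph{threshold} of a diagonal $\Ds$ is $\tau_\Ds=2^{\lfloor j/M\rfloor}$, where $j$ is the number of its cells split so far. After the $n$-th visit of a stage, the cell is \emph{split}, that is, replaced by its children, if the observed excess of the stage is at least
\begin{equation}\label{eq:split}
13\sqrt{h_iLsn}+\tau_\Ds.
\end{equation}
Cells of side $1$ are never split.

\paragraph{The step bound} At an interior level, let $\bar\kappa_t=\rho_1/\max\{\rho_1,\widehat W\}$. Here $\widehat W$ is the observed excess of all earlier visits of the trial at levels in the same group.

There are $\Os(K^2)$ cells per level, and each index is affine in $x$. Each round therefore takes time polynomial in $T$ and $L$.

\subsection{Theoretical Guarantees}

\subsubsection{The Good Event}

We add the following bounds to the good event, for every trial.
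\begin{itemize}
\item Each empirical mean above is within its radius $\psi$ of its expectation.
\item $|\widehat W-W|\le\sqrt{Ln}$ for the first $n$ visits of any stage, and of any group.
\item Every partial sum of the errors of probe rounds is within $\sqrt{TL}$ of the sum of their means over the random draws from the pivots.
\end{itemize}
Write $m(z,\Pi)$ for the average of $m(z,z')$ over the quotes $z'$ of $\Pi$. By~\eqref{eq:swap}, the expectations of the three probes in~\eqref{eq:U} combine to $Q(z)+m(z,\Pi)$. Hence, on the good event, $U_{i,t}\ge Q$ and $\Pup_t\ge\Psi$.

\subsubsection{Bounding The Excess and The Cost of Probes}

\begin{lemma}\label{lem:count}
At a given level, at most $2ML$ cells of any diagonal are ever active. The sum of the cell sides, counted once per diagonal, is at most $KL^2$.
\end{lemma}
\begin{proof}
An observed excess is at most $T$, so a split requires $\tau_\Ds\le T$. Each diagonal thus has at most $M(\log_2T+1)\le ML$ splits. Index the diagonals of a given root and side by the difference of the two block indices. The children of a cell with index $j$ have indices $2j-1,2j,2j,2j+1$. This proves the first claim.

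A root of side $s'$ has fewer than $2s'/s$ diagonals of side $s$, so it contributes at most $2s'\log_2K$ to the sum. The sides of the roots sum to $(K/2)\log_2K$.
\end{proof}

The next lemma is the main estimate. Apart from a sampling term, it bounds the weighted excess by a small fraction of the gaps already incurred.

\begin{lemma}\label{lem:excess}
At any time in a trial, let $n_i$, $W_i$ and $\Gamma_i$ be the number, the excess and the total gap of the visits made so far at an interior level $i$. On the good event,
\[
\kappa_i^*W_i\le46L^{14}\sqrt{\frac{Kn_i}{Ld_i}}+\frac{16\,\Gamma_i}{L^5}.
\]
\end{lemma}
\begin{proof}
Write $h=h_i$, and let $\tau_\Ds$ denote the current thresholds.

\emph{Step 1: a split certifies mass.} The queue is empty in a regular round. So, when a probe receives its $j$-th request, it has been executed $\lfloor(j-1)/h\rfloor$ times, and its radius is at most $\sqrt{hL/j}$. Over $n$ visits of a stage, each of the three radii in~\eqref{eq:U} sums to at most $2\sqrt{hLsn}$, by Cauchy--Schwarz. For every pivot $\Pi$, the excess of the stage is therefore at most $\sum_tm(z_t,\Pi)+12\sqrt{hLsn}$. By~\eqref{eq:split}, a stage that ends in a split at threshold $\tau$ satisfies
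\begin{equation}\label{eq:certificate}
\sum_{t\text{ in the stage}}m(z_t,\Pi)\ge\tau\qquad\text{for each of its pivots }\Pi.
\end{equation}

\emph{Step 2: a high threshold forces large gaps.} Suppose that $\tau_\Ds\ge2$, and put $u=L^8$. Then $M=4uL$ cells of $\Ds$ were split at threshold $\tau_\Ds/2$. There are at most $L$ stage numbers, so $4u$ of these cells were split in stages with the same number $k$. Call them $C_1<\dots<C_{4u}$.

Pair the middle cells as $(C_{u+1},C_{u+2}),\dots,(C_{3u-1},C_{3u})$. In each pair, the cell that opened stage $k$ later had the other's list as a pivot. The stage has at most $2^k$ visits. So~\eqref{eq:certificate} gives one quote in each cell such that the rectangle between them has mass at least $\tau_\Ds/2^{k+1}$.

These $u$ rectangles are disjoint. They all lie in the rectangle between any $z=(b,a)$ in the first $u$ cells and any $z'=(b',a')$ in the last $u$ cells. By~\eqref{eq:psi2}, \eqref{eq:swap} and $G_i\ge0$,
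\[
G_i(z)+G_i(z')=G_i(b,a')+G_i(b',a)+\kappa_i^*m(z,z')\ge\kappa_i^*\,u\,\tau_\Ds/2^{k+1}.
\]
The lists $\Pi_k$ of these outer cells supply $u2^k$ disjoint pairs of visits of this kind. The total gap $\Gamma_\Ds$ of the visits to $\Ds$ is thus at least $\kappa_i^*u^2\tau_\Ds/2$. Including the trivial case $\tau_\Ds=1$, we obtain
\begin{equation}\label{eq:threshold}
\kappa_i^*(\tau_\Ds-1)\le2\Gamma_\Ds/L^{16}.
\end{equation}

\emph{Step 3: summation.} A stage with $n$ visits had not met~\eqref{eq:split} before its last visit. Its excess is thus at most
\[
13\sqrt{hLsn}+\tau_\Ds+1+\sqrt{Ln}\le16\sqrt{hLsn}+(\tau_\Ds-1).
\]
The last bound also covers the first visit to a cell of side $s>1$. It covers the whole history of a cell of side $1$ as well, whose excess is at most $4\sqrt{Ln}$. Count these as stages too, so that each cell has at most $L$ stages. By Lemma~\ref{lem:count}, each diagonal then has at most $2ML^2=8L^{11}$ stages, and the sides of all stages sum to at most $8KL^{13}$. Cauchy--Schwarz gives
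\[
W_i\le16\sqrt{hL\cdot8KL^{13}n_i}+8L^{11}\sum_\Ds(\tau_\Ds-1).
\]
Multiply by $\kappa_i^*$. For the first term, use $\kappa_i^*\le1/d_i$ and $h=L^{13}d_i$. For the second, use~\eqref{eq:threshold} and $\sum_\Ds\Gamma_\Ds=\Gamma_i$.
\end{proof}

\begin{lemma}\label{lem:probes}
Suppose that $\gamma\le g$, that the first $n$ rounds are valid, and that the right side of~\eqref{eq:gaps} is at most $10\rho$. On the good event, the probe rounds among them have total error at most $240\rho/L+\sqrt{TL}$.
\end{lemma}
\begin{proof}
Fix an interior level $i$ and write $c_t=c_{i,t}$. For a probe $\omega$, let $c_t(\omega)$ be the average of $c_t$ over its random quote. By Lemma~\ref{lem:account}, $c_t$ is nonnegative for $t\le n$, and it is nonincreasing in $t$. Each execution follows its own batch of $h_i$ requests. We can therefore cover the mean errors of all executions by charging $c_t(\omega)/h_i$ to each request of $\omega$, where $t$ is the time of the request.

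By~\eqref{eq:swap}, exchanging the asks of two ordered quotes lowers the sum of their values of $c_t$ by $(\kappa_i^*+D_i(t))\,m(z,z')\ge0$. So a visit $t$ in stage $k$, with quote $(b,a)$ and pivot $\Pi$, satisfies
\[
c_t(b,\Pi)+c_t(\Pi,a)+c_t(\Pi,\Pi)\le c_t(z_t)+2c_t(\Pi,\Pi)\le c_t(z_t)+\frac{2}{2^k}\sum_{t'\in\Pi}c_{t'}(z_{t'}).
\]
The stage has at most $2^k$ visits and at most $2ML$ pivots. Each visit belongs to at most $L$ lists, and each list is a pivot of at most $2ML$ stages. The total charge at level $i$ is thus at most
\[
\frac{2ML+4ML^2}{h_i}\sum_{t\le n:\,i_t=i}c_t(z_t)\le\frac{24}{L^2d_i}\cdot10\rho.
\]
Sum over $i$ using $\sum_i1/d_i\le L$, and add the deviation $\sqrt{TL}$.
\end{proof}

\subsubsection{Final Regret Bounds}

\begin{theorem}\label{thm:2B}
For every $\alpha\ge1$, Algorithm~\ref{alg:main} with the two-bit estimator is $\alpha$-feasible. With probability at least $1-\delta$, it satisfies
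\[
R_T^\alpha\le C\,T^{2/3}L^{20},\qquad R_T^J\le R_T^{\mathrm{fl}}\le C\,T^{2/3}L^{20}+T/\alpha,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:meta}, it suffices to show that the estimator has budget $\rho$. Work on the good event, in a trial with $\gamma\le g$, and let $n(g-\gamma)\le7\rho$. Assume inductively that the first $n-1$ rounds are valid and $E_{n-1}\le\rho$.

\emph{Round $n$ is valid.} Only the step bound at an interior level $i$ needs checking. After $n-1$ rounds, \eqref{eq:gaps} gives $\sum_j\Gamma_j\le9\rho$. Cauchy--Schwarz gives $\sum_j\sqrt{n_j/d_j}\le\sqrt{TL}$. So Lemma~\ref{lem:excess} yields
\[
\sum_j\kappa_j^*W_j\le46L^{14}\sqrt{KT}+144\rho/L^5=190\rho/L^5.
\]
Let $\widehat W$ be the observed excess of the group of $i$. The $W_j$ are nonnegative and sum to at most $T$. By Lemma~\ref{lem:groups},
\[
\kappa_i^*\widehat W\le e\sum_j(\kappa_j^*+1/T)W_j+\sqrt{TL}\le e\,(190\rho/L^5+1)+\sqrt{TL}\le\rho_1.
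\]
Since also $\kappa_i^*\le1$, we get $\bar\kappa_n\ge\kappa_i^*$.

\emph{The error stays within budget.} A single error is at most $4\sqrt L+3\le\rho$. Hence $E_n\le2\rho$, and Lemma~\ref{lem:probes} applies. In a regular round the algorithm ensures $0\le y-x\le\bar\kappa_t$, so
\[
e_t\le2\psi(N_{B_t})+2\psi(N_{A_t})+\bar\kappa_t\bigl(U_{i_t,t}(z_t)-Q(z_t)\bigr).
\]
The first two terms sum to at most $8\sqrt{LKT}$.

For the third term, fix a group, and let $W^{(t)}$ be its excess up to and including round $t$. The value $\widehat W$ used in round $t$ satisfies $W^{(t)}\le\widehat W+\sqrt{TL}+1\le\widehat W+\rho_1$. Therefore $\bar\kappa_t\le3\rho_1/(W^{(t)}+\rho_1)$, and the group contributes at most
\[
3\rho_1\sum_t\frac{W^{(t)}-W^{(t-1)}}{W^{(t)}+\rho_1}\le3\rho_1\log(1+T)\le3\rho_1L.
\]
There are at most $L^2$ groups. Altogether,
\[
E_n\le8\sqrt{LKT}+3\rho/L+240\rho/L+\sqrt{TL}\le\rho,
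\]
which completes the induction.
\end{proof}

\subsection{A Simpler Algorithm for the Static Benchmarks}

Against the static benchmarks, it is enough to fix a shadow price that is linear in the inventory, as in~\cite{AS08} and in drift-plus-penalty control~\cite{Neely10}.

\begin{proposition}\label{prop:simple}
For every $\alpha\ge1$, there is an $\alpha$-feasible two-bit algorithm that, with probability at least $1-\delta$, satisfies $R_T^J\le R_T^{\mathrm{fl}}\le\Os(T^{2/3}L^{1/3})+T/(4\alpha)$.
\end{proposition}
\begin{proof}
We may assume $L\le T$. Take $K=\lceil(T/L)^{1/3}\rceil+1$ and $\mu_t=\frac12-\frac{I_{t-1}}{2H}$. In the first $n=T-H$ rounds, the bid maximizes $(\mu_t-b)(\widehat F(b)+\psi(N_b))$ over the grid points with $b<\mu_t$ or $b=0$. The ask maximizes $(a-\mu_t)(\widehat S(a)+\psi(N_a))$ over those with $a>\mu_t$ or $a=1$. The last $H$ rounds close the position. This algorithm bids $0$ at level $H$ and asks $1$ at level $-H$, so it is $\alpha$-feasible.

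By rounding and optimism, $r_t+\mu_t(I_t-I_{t-1})$ has conditional mean at least $\phi(\mu_t)-2\eta-2\psi(N_{B_t})-2\psi(N_{A_t})$. Moreover,
\[
\sum_{t\le n}\mu_t(I_t-I_{t-1})=\frac{I_n}2-\frac{I_n^2-\sum_{t\le n}(I_t-I_{t-1})^2}{4H}\le\frac H4+\frac T{4H}.
\]
The bounds of Section~\ref{sec:conc} now give $R_T^{\mathrm{fl}}\le2\eta T+8\sqrt{LKT}+\sqrt{TL}+3H+T/(4H)$, which implies the claim.
\end{proof}

\section{LOB Access}\label{sec:LOB}

\subsection{The Algorithm}

Let $K$ be the least power of two that is at least $\sqrt T$. Rewriting~\eqref{eq:psi2} in terms of failed trades gives
\begin{equation}\label{eq:psi3}
\Psi(z;x,y)=a-b-(y-b)\Prob(\Vs>b)-(a-x)\Prob(\Vb<a)+(y-x)\Prob(\Vs>b,\Vb<a).
\end{equation}

Number the $K-1$ intervals $(j\eta,(j+1)\eta]$ of seller valuations from the right, and the intervals $[j\eta,(j+1)\eta)$ of buyer valuations from the left. On each side, group them into dyadic blocks, and treat the whole range as one more block with a size of its own. A \emph{box} is a product of a seller block and a buyer block. Its \emph{shape} is the pair of sizes. There are at most $(\log_2K+1)^2$ shapes, and boxes of one shape are disjoint.

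By binary expansion, each of the three events in~\eqref{eq:psi3} is a disjoint union of boxes. The family $\mathcal B(z)$ of all these boxes has at most one box of each shape. Posting $z$ reveals whether the valuations lie in $\beta$, for every $\beta\in\mathcal B(z)$. Posting $(0,1)$ reveals both valuations.

The first $n_0=\lceil\sqrt{TL}\rceil$ rounds of a trial are probe rounds with quote $(0,1)$. All later rounds are regular, with $\bar\kappa_t=1$. The sample of a box $\beta$ consists of the probe rounds and the earlier regular rounds with $\beta\in\mathcal B(z_t)$. Let $N_\beta$ be its size, let $\widehat P(\beta)$ be the empirical frequency of $\beta$, and put
\[
w(\beta)=\sqrt{\widehat P(\beta)L/N_\beta}+L/N_\beta.
\]
The index is~\eqref{eq:psi3}, with every box probability $P(\beta)$ replaced by $\widehat P(\beta)$, plus $\sum_{\beta\in\mathcal B(z)}w(\beta)$. It is computable in polynomial time.

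\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:LOB}
There are absolute constants $C_1,C$ such that the following holds for every $\alpha\ge1$. Algorithm~\ref{alg:main} with the LOB estimator and $\rho=C_1\sqrt{TL}\log^2T$ is $\alpha$-feasible. With probability at least $1-\delta$, it satisfies
\[
R_T^\alpha\le C\sqrt{TL}\,\log^3T,\qquad R_T^J\le R_T^{\mathrm{fl}}\le C\sqrt{TL}\,\log^3T+T/\alpha.
\]
\end{theorem}
\begin{proof}
Add the bounds $|\widehat P(\beta)-P(\beta)|\le w(\beta)$ to the good event. The coefficients in~\eqref{eq:psi3} lie in $[-1,1]$. So every round is valid, and a regular round has error at most $2\sum_{\beta\in\mathcal B(z_t)}w(\beta)$. A probe round has error $G_{i_t}(0,1)=g\le1$.

The same bounds imply $\widehat P(\beta)\le2P(\beta)+3L/N_\beta$, and hence $w(\beta)\le\sqrt{2P(\beta)L/N_\beta}+3L/n_0$. Fix a shape, and let $n_\beta$ count the regular rounds that use the box $\beta$ of that shape. Since $\sum_\beta n_\beta\le T$ and $\sum_\beta P(\beta)\le1$, the radii of this shape sum to at most
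\[
\sum_\beta2\sqrt{2LP(\beta)n_\beta}+\frac{3LT}{n_0}\le6\sqrt{TL}.
\]
Thus $E_n\le n_0+12(\log_2K+1)^2\sqrt{TL}\le\rho$. The estimator has budget $\rho$, and Theorem~\ref{thm:meta} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The hard instances below are known. We check that they apply to our benchmarks under every inventory limit.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all sufficiently large $T$, all $\alpha\ge1$ and every $\alpha$-feasible algorithm.
\begin{enumerate}
\item[(i)] On some instance, $\E R_T^\alpha$ and $\E R_T^J$ are both at least $cT^{2/3}$ if the feedback is two-bit, and both at least $c\sqrt T$ if it is LOB.
\item[(ii)] On some instance, $\E R_T^J\ge T/(10\alpha)$, even if the distribution is known.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\Vs=1/T$ and $\Vb\le1/2$. Let $a^*$ maximize $aS(a)$, with value $v$. Then $TJ^*\ge Tv-1$. We claim that $\OPT_\alpha\ge Tv-2$. This is trivial if $a^*\le1/T$. Otherwise, post $(1/T,a^*)$ at level $0$, $(0,a^*)$ at level $1$ and $(0,1)$ at level $-1$, and close in the last round. This policy is $1$-feasible. On this instance it never reaches level $-1$, and it earns at least $(T-1)v-1$.

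The learner earns at most $\sum_tA_tY_t$, and its seller-side feedback can be simulated. Both regrets are thus at least the regret of a posted-price algorithm, minus $2$. Kleinberg and Leighton~\cite{KL03} proved that every posted-price algorithm with accept/reject feedback earns $\Omega(T^{2/3})$ less than $T\max_aaS(a)$ in expectation, for some distribution on $[0,1]$. Halving the valuations gives the two-bit claim.

For the LOB claim, reveal all past valuations. Let $\Vb\in\{1/4,1/2\}$, with $\Prob(\Vb=1/2)=1/2\pm\varepsilon$ and $\varepsilon=1/(8\sqrt T)$. An ask at most $1/4$ loses at least $\varepsilon/2$ under the plus sign. An ask above $1/4$ loses at least $\varepsilon/2$ under the minus sign. The two laws of the history have KL divergence at most $32T\varepsilon^2=1/2$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$ in each round. One of the two pricing regrets is therefore at least $T\varepsilon/8=\sqrt T/64$.

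(ii) We use the instance of~\cite[Section~6.4]{MRS26}, where the rate $\Omega(T/\alpha)$ was proved. The two valuations are independent and uniform on $\{1/10,9/10\}$, so $J^*=2/5$. Put $\kappa=2/(5\alpha)$ and $\lambda_i=1/2-(i+1/2)\kappa$ for $-\alpha\le i<\alpha$. Then
\[
\sup_a\,(a-\lambda_{\alpha-1})S(a)=\sup_b\,(\lambda_{-\alpha}-b)F(b)=2/5-\kappa/4.
\]
As in Proposition~\ref{prop:bench}, this bounds the mean payoff at levels $\pm\alpha$, and at the other levels whenever $b>x$ or $a<y$. For $b\le x\le y\le a$, each term of~\eqref{eq:psi2} is maximized by $(1/10,9/10)$, whose mean payoff is again $2/5-\kappa/4$. Lemma~\ref{lem:cross} gives $\OPT_\alpha\le TJ^*-T/(10\alpha)$.
\end{proof}

\section{Final Discussion}

The results separate the cost of an inventory limit from the cost of learning. In the worst case, the limit costs $\Theta(T/\alpha)$ against the static benchmarks even for a maker who knows the distribution, as long as $\alpha\le\sqrt T$ and up to logarithmic factors. Learning adds $\tT(T^{2/3})$ under two-bit feedback and $\tT(\sqrt T)$ under LOB feedback. This second cost is the same for every limit, although the learner must acquire an inventory-dependent policy that depends on the joint law of the valuations.

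\subsection{Open Problems}
\begin{itemize}
\item What are the right logarithmic factors? Theorem~\ref{thm:2B} settles the exponent of $T$, but its factor $L^{20}$ makes it an asymptotic statement. For the benchmark $TJ^*$ with inventory of order $\sqrt{TL}$, the LOB bound of~\cite{MRS26} is smaller than ours by a factor $\log^3T$.
\item Does the instance-dependent LOB bound of~\cite{MRS26} extend to $\OPT_\alpha$? We have treated only the worst case.
\item The questions on adversarial valuations raised in~\cite{MRS26} are not addressed here.
\end{itemize}

\end{document}
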